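# On the statistical and computational limits of estimating the time lags of many processes

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60B20, 62H25, 62M10, 68Q17

**Keywords:** Lagged processes; Time lag estimation; Random matrix theory; Phase transitions; Low-degree polynomials

## Abstract

We study $d$ Gaussian processes, each of which is a delayed copy of an unobserved Brownian factor plus independent Brownian noise. They are observed over $n$ independent days, with an odd number $p$ of increments per day. The signal-to-noise ratio $\rho$ is known and common to all the processes, and the delays are unknown cyclic shifts of the sampling grid. As $p$ and $d$ tend to infinity, with $n$ arbitrary, we find the exact level of $\rho$ at which the proportion of recoverable lags jumps from zero to one. For $n$ and $d$ at most polynomial in $p$, we then build a polynomial-time estimator that recovers all the relative lags when $\rho$ exceeds a second explicit threshold by a power of $p$. When $\rho$ is below this threshold by a power of $p$, polynomials whose degree is a small power of $p$ learn asymptotically nothing about a relative lag. Inside the range where principal components govern the second threshold, the two results meet exactly at $\rho^2nd=1$.

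## 1. Introduction

Large panels of time series often contain a common signal that reaches each series with its own delay. In a financial market, the signal is a piece of information and the delays are the reaction times of the assets. Robert and Rosenbaum [15] brought random matrix theory to this problem. They observed two lagged Gaussian processes over $n$ days, with $p$ increments per day and a lag ranging over a fixed part of the day, and estimated the lag from the spectrum of the sample covariance matrix. They left aside the optimality of such methods. For two processes, cross-correlations provide a direct alternative, see [8].

The question of optimality changes nature when there are many processes. No single pair may then show a significant correlation, while the panel as a whole still determines the lags. We ask how weak the common signal can be, and how much of the available information a feasible method can extract. We keep the sampling design of [15] and work in an idealised model with $d$ processes. The factor and the noises are Brownian, the signal-to-noise ratio $\rho$ is known and common to all the processes, and the lags are cyclic shifts of a grid of odd size $p$.

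Our first result is that, as $p,d\to\infty$, the lags become recoverable exactly when

$$np\,\{d\rho-\log(1+d\rho)\}=2d\log p .$$

For $d\log p\ll np$, this reads $\rho\sim2\sqrt{\log p/(npd)}$. Our other results concern a second level $\rho_c$, which has four phases.

| Range of $d$ | $\rho_c$ | Limiting step |
|---|---|---|
| $d\le p$ | $(np)^{-1/2}$ | pairwise cross-correlations |
| $p\le d\le\min(n^3p,np^2)$ | $(nd)^{-1/2}$ | principal components |
| $n^3p\le d\le p^{5/2}$ | $n^{-1}d^{-1/3}p^{-1/6}$ | third moments |
| $d\ge\max(np^2,p^{5/2})$ | $(np)^{-1}$ | energy of a single series |

For $n$ and $d$ at most polynomial in $p$, we recover every relative lag in polynomial time if $\rho\ge p^{\varepsilon}\rho_c$. If $\rho\le p^{-\varepsilon}\rho_c$, all polynomials of degree at most $p^{\varepsilon/10}$ fail. Inside the second phase the two bounds match up to a factor $1+o(1)$. Failure of low-degree polynomials is a standard form of evidence for computational hardness [17]. It is not a lower bound for all algorithms.

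Thus, for $d\le np$, the information in the panel grows like the product $dp$, whereas our estimator and low-degree polynomials only benefit from $\max(d,p)$.

Lagged factor models have been used to detect lead-lag relationships in [22]. Their link with multi-reference alignment, which is the case $n=1$, is exploited in [18]. For $n=1$, Romanov, Bendory and Ordentlich [16] found a transition in the sample complexity of the factor at $\rho p=2\log p$. This is the limit of our first threshold as $d\rho\to\infty$. Third-moment estimators for alignment are analysed in [6,11,13].

A related model with additive Gaussian noise on each pair is group synchronisation. For a fixed group, its statistical limits are studied in [14,21]. Low-degree bounds are given in [9] for a bounded number of frequencies and in [10] for a subpolynomial number. Here the number of frequencies may be any power of $d$, and the number of days matters: the second phase is empty for $n=1$, and the third is empty for $n>\sqrt p$.

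Section 2 describes the model and states the statistical threshold and the low-degree bounds. The polynomial-time estimator is the subject of Section 3. All the proofs are in Section 4.

## 2. Limits of lag recovery

### 2.1. Assumptions

On each day, the log-price of asset $i\in\{1,\dots,d\}$ satisfies

$$X^i_t-X^i_0=\sqrt\rho\,(F_{t-\theta_i/p}-F_{-\theta_i/p})+W^i_t,\qquad t\in[0,1].$$

Here $F,W^1,\dots,W^d$ are independent Brownian motions on $[0,1]$, and the increments of $F$ are extended periodically. The lags $\theta_i\in\mathbb Z_p$ are the same on the $n$ independent days. We take $p$ odd so that there is no Nyquist frequency.

We collect the increments of asset $i$ on the grid with mesh $1/p$, multiplied by $\sqrt p$, in a vector of dimension $D=np$. This gives

$$y_i=\sqrt\rho\,S^{\theta_i}f+z_i,\qquad i=1,\dots,d, \tag{2.1}$$

where $f,z_1,\dots,z_d$ are independent standard Gaussian vectors and $S$ delays each day cyclically by one step.

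The $\theta_i$ are independent, uniform, and independent of $(f,z)$. This is no restriction for the positive results, since one can shift each series by a known random amount. Only the differences $\theta_i-\theta_j$ are identifiable, so we measure accuracy by

$$\operatorname{ov}(\hat\theta,\theta)=\frac1d\max_{k\in\mathbb Z_p}\#\{i:\hat\theta_i-\theta_i=k\}.$$

Limits are taken as $p\to\infty$, and $n\ge1$, $d\ge2$ and $\rho>0$ may depend on $p$.

### 2.2. The covariance matrices

A change of the lags acts on the $dp$ increments of a day by a permutation. Hence the law of the eigenvalues of their sample covariance matrix does not depend on $\theta$. In contrast with [15], the eigenvectors are needed.

Let $e(x)=\exp(2\pi\sqrt{-1}\,x/p)$ and $\Omega=\{1,\dots,(p-1)/2\}$. The unitary Fourier transform within each day turns (2.1) into

$$\hat y_i(\omega)=\sqrt\rho\,e(-\omega\theta_i)\hat f(\omega)+\hat z_i(\omega)\in\mathbb C^n . \tag{2.2}$$

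For $\omega\in\Omega$, the vectors $\hat f(\omega)$ and $\hat z_i(\omega)$ are independent and standard complex Gaussian. The values at $-\omega$ are their conjugates. At each frequency the covariance matrix across assets is therefore a rank-one perturbation of the identity. Its Baik–Ben Arous–Péché transition [1] is located at $\rho^2nd=1$.

### 2.3. The statistical threshold

Set $\psi(x)=x-\log(1+x)$ and

$$R=\frac{np\,\psi(d\rho)}{2d\log p}.$$

**Theorem 2.1.** *Let $p,d\to\infty$, let $n$ be arbitrary and fix $\varepsilon\in(0,1)$.*

*(a) If $R\ge1+\varepsilon$, some estimator satisfies $\operatorname{ov}(\hat\theta,\theta)\to1$ in probability.*

*(b) If $R\le1-\varepsilon$, every estimator satisfies $\operatorname{ov}(\hat\theta,\theta)\to0$ in probability.*

### 2.4. Polynomials of low degree

Let $\bar d=\max(d,p)$ and

$$\rho_1=(n\bar d)^{-1/2},\qquad \rho_2=n^{-1}\bar d^{-1/3}p^{-1/6},\qquad\rho_3=(np)^{-1},\qquad\rho_c=\max(\rho_1,\rho_2,\rho_3).$$

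This is the quantity tabulated in the introduction. Let $\Pi_K$ be the orthogonal projection in $L^2$ onto the polynomials of degree at most $K$ in $(y_1,\dots,y_d)$. We define

$$V_K=p\sum_{k\in\mathbb Z_p}\mathbb E\Big(\Pi_K1_{\{\theta_1-\theta_2=k\}}-\frac1p\Big)^2=\sum_{\omega\ne0}\big\|\Pi_K\,e(\omega(\theta_1-\theta_2))\big\|_{L^2}^2 .$$

The second equality is Parseval's identity. The quantity $V_K$ is the mean $\chi^2$ distance between the uniform law and the best degree-$K$ approximation of the posterior law of $\theta_1-\theta_2$. Perfect recovery corresponds to $V_K=p-1$. By symmetry, $V_K/(p-1)$ is the largest squared correlation between $1_{\{\theta_1-\theta_2=k\}}$ and a polynomial of degree at most $K$.

**Proposition 2.2.** *Let $K\ge2$.*

*(a) Let $d_K=\max(d,2K^9p)$. If $\lambda=\rho^2(n+K)d_K<1$, then $V_K\le K^{-9}\lambda/(1-\lambda)$.*

*(b) If $\tau=10(K+2)^6(\rho/\rho_2)\log p<1$, then $V_K\le p^{-2}+\tau^2/(1-\tau)$.*

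*(c) If $\rho<1/8$, then $V_K\le(1-8\rho)^{-np/2}-1$.*

We describe the interior of the second phase by the condition

$$p^{1+\eta}\le d\le p^{-\eta}\min(n^3p,np^2),\qquad\eta>0\text{ fixed}. \tag{2.3}$$

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$. Then $V_K\to0$ in each of the following cases:*

*(a) $\rho\le p^{-\varepsilon}\rho_c$ and $K\le p^{\varepsilon/10}$;*

*(b) condition (2.3) holds, $\rho^2nd\le1-\varepsilon$ and $K\le p^{\eta/10}$.*

## 3. Estimation of the lead-lag parameters in polynomial time

### 3.1. Construction of the estimators

The *pairwise estimator* of $\theta_i-\theta_1$ maximises $\langle y_i,S^ky_1\rangle$ over $k\in\mathbb Z_p$. It will cover the first phase.

The *spectral estimator* starts from principal components at each frequency, as in [5]. These leave one unknown phase per frequency, which we determine from third moments. In the critical regime a single empirical third moment may be dominated by noise. We therefore multiply two moments that share a frequency, a device used for random three-variable constraints, see [3]. We then take a random combination of the results, as in the tensor methods of [11,13].

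Fix $\eta\in(0,1/2)$ and set

$$\zeta=\eta/10,\qquad\beta=\min(\rho n,p^{-1/2}),\qquad\sigma^2=p^{2\zeta}/\beta .$$

Split the assets $2,\dots,d$ into $J=\lceil20/\eta\rceil$ groups of nearly equal size. One group is the target and five others are auxiliary. The remaining $J-6$ groups form the main sample.

1. For $\omega\in\Omega$, let $v_\omega$ be a leading unit eigenvector of $\sum_i\hat y_i(\omega)\hat y_i(\omega)^*$, where the sum runs over the main sample. For the other assets, set $w_i(\omega)=v_\omega^*\hat y_i(\omega)$ and $w_i(-\omega)=\overline{w_i(\omega)}$.

2. Let $q_\omega$ be the average of $|w_i(\omega)|^2-1$ over the first auxiliary group, and let $G=\{\omega\neq0:q_\omega\ge\sigma^{-2}\}$. Set $\tilde w_i(\omega)=w_i(\omega)/\sqrt{q_\omega}$ for $\omega\in G$, and $\tilde w_i(\omega)=0$ otherwise.

3. For $a,b\in\mathbb Z_p$, let $B_1(a,b),\dots,B_4(a,b)$ be the averages of $\tilde w_i(a)\tilde w_i(b)\tilde w_i(-a-b)$ over the four other auxiliary groups. For $k\in\mathbb Z_p$, define the $p\times p$ matrices
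$$M_k(a,b)=B_1(a,b)\overline{B_2(a-k,b+k)},\qquad M_k'(a,b)=B_3(a,b)\overline{B_4(a-k,b+k)} .$$
Let $u_k$ be a leading unit right singular vector of $M_k$, and set $h_k=p^{-1/2}M'_ku_k$.

4. Draw independent standard complex Gaussian variables $(g_k)_{k\in\mathbb Z_p}$. Let $t$ be a leading unit right singular vector of the matrix
$$T(a,b)=p^{-1/2}g_{a-b}\,h_{a-b}(a).$$

5. For $i=1$ and for $i$ in the target group, let $\hat\theta_i$ maximise $|\sum_a\overline{t(a)}\,e(ja)\,\tilde w_i(a)|$ over $j\in\mathbb Z_p$. Estimate $\theta_i-\theta_1$ by $\hat\theta_i-\hat\theta_1$.

The procedure is run $J$ times, with each group in turn as the target. It uses polynomially many arithmetic operations and singular value decompositions.

### 3.2. Asymptotic theory

We say that an estimator is *exact* if, with probability tending to one, it returns $\theta_i-\theta_1$ for all $i$ simultaneously.

**Theorem 3.1.** *Assume that $n,d\le p^C$ for a fixed $C$, and fix $\eta\in(0,1/2)$.*

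*(a) If $\rho\ge p^\eta(np)^{-1/2}$, the pairwise estimator is exact.*

*(b) If $d\ge p^{1+\eta}$, $\rho^2nd\ge1+\eta$ and $\rho\ge p^\eta\max(\rho_2,\rho_3)$, the spectral estimator is exact.*

The next statement is the counterpart of Theorem 2.3.

**Corollary 3.2.** *Assume that $n,d\le p^C$ and fix $\varepsilon\in(0,1)$. An exact polynomial-time estimator exists in each of the following cases:*

*(a) $\rho\ge p^\varepsilon\rho_c$;*

*(b) condition (2.3) holds and $\rho^2nd\ge1+\varepsilon$.*

Up to logarithmic factors, the threshold of Theorem 2.1 is $\max\{(npd)^{-1/2},(np)^{-1}\}$. It is smaller than $\rho_c$ by a power of $p$ whenever $p^\eta\le d\le p^{-\eta}\max(np^2,p^{5/2})$. For example, let $n$ be proportional to $p$, as in [15], and let $d$ be proportional to $p$ as well. The statistical threshold is then of order $p^{-3/2}\sqrt{\log p}$, while $\rho_c$ is of order $p^{-1}$.

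The condition involving $\rho_3$ is used only in Step 5. Take $n=1$, $v_\omega=1$ and $\rho\le p^{-1/2}$. The proof then shows that Steps 1–4 consistently estimate the Fourier phases of $f$, up to a shift and a constant phase, from $p^{3\eta}\rho^{-3}/\sqrt p$ series, provided this number is polynomial in $p$. For comparison, the high-noise guarantee of [6], which concerns continuous shifts, requires of the order of $\rho^{-3}\log p$ series.

## 4. Proofs

The letter $c$ stands for positive constants whose values may change. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. An event is *overwhelming* if its complement has probability $O(p^{-N})$ for every $N$.

### 4.1. Proof of Theorem 2.1

We use a truncated moment computation, in the spirit of [2,12,14]. Adding independent noise and rescaling decreases $\rho$, so we may assume that $R=1\pm\varepsilon$.

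Let $\gamma=d\rho$ and $H=d\log p$. Since $\psi(x)\ge x^2/(2+2x)$, we have

$$\min(\gamma,\gamma^2)D\le16H. \tag{4.1}$$

(i) *First step: reduction to a posterior sample.* Let $(\theta',f')$ be drawn from the posterior law. We will show that $\operatorname{ov}(\theta',\theta)$ tends in probability to $1$ if $R=1+\varepsilon$, and to $0$ if $R=1-\varepsilon$. The first assertion gives (a).

The second gives (b). Indeed, the proportion of pairs $(i,j)$ with $\hat\theta_i-\hat\theta_j=\theta_i-\theta_j$ lies between $\operatorname{ov}(\hat\theta,\theta)^2$ and $\operatorname{ov}(\hat\theta,\theta)$. For any estimator, possibly randomised,

$$\mathbb P(\hat\theta_i-\hat\theta_j=\theta_i-\theta_j)^2\le\mathbb E\sum_k\mathbb P(\theta_i-\theta_j=k\mid y)^2=\mathbb P(\theta'_i-\theta'_j=\theta_i-\theta_j).$$

Averaging over $(i,j)$ yields $\mathbb E[\operatorname{ov}(\hat\theta,\theta)^2]\le(\mathbb E\operatorname{ov}(\theta',\theta))^{1/2}$.

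By symmetry we now take $\theta=0$. With respect to the prior, the posterior has density $\Lambda/L$, where

$$\Lambda(\theta',f')=\exp\Big(\sqrt\rho\sum_i\langle S^{-\theta'_i}y_i,f'\rangle-\frac\gamma2|f'|^2\Big)$$

and $L$ is the prior integral of $\Lambda$.

(ii) *Second step: the normalising constant.* As $L$ is the likelihood ratio against pure noise, $\mathbb P(L\le x)\le x$ for all $x>0$. Keeping only the term $\theta'=0$ also gives

$$L\ge p^{-d}(1+\gamma)^{-D/2}e^{\gamma Q/2},\qquad Q=\frac{|\sum_iy_i|^2}{d(1+\gamma)}\sim\chi^2_D .$$

By (4.1), $\gamma\sqrt D=o(H)$. Therefore, with probability tending to one,

$$\log L\ge H\{(R-1)_+-o(1)\}. \tag{4.2}$$

(iii) *Third step: patterns.* Fix $\delta\in(0,1)$. The constants $c$ below do not depend on $\delta$. Let $n_k=\#\{i:\theta'_i=k\}$, and let $A$ be the set of those $i$ for which $n_{\theta'_i}>\delta^2d$. We call $(A,\theta'|_A)$ the pattern of $\theta'$.

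There are at most $p^{\delta^{-2}}(1+\delta^{-2})^d=e^{o(H)}$ patterns, and each has prior probability at most $p^{-|A|}$. Put $q=\max_kn_k/d$ if $A\ne\emptyset$, and $q=0$ otherwise. Set

$$a=\rho|A|,\qquad u=\sqrt\rho\sum_{i\in A}S^{-\theta_i'}z_i,\qquad v=\rho\sum_kn_kS^{-k}f .$$

The quantities $q$, $a$ and $u$ depend on $\theta'$ only through its pattern, and $|A|\ge qd$.

With $x=\delta^4H$, consider the conditions

$$\max_k|\langle f,S^kf\rangle-D1_{\{k=0\}}|\le\delta^2D,\quad|u|^2\le a(D+2\sqrt{Dx}+2x),\quad\max_k|\langle u,S^kf\rangle|\le2\sqrt{aDx}. \tag{4.3}$$

By concentration of Gaussian quadratic forms, the first fails with probability at most $2pe^{-c\delta^4D}$. Given the first, the other two fail with probability at most $(2p+1)e^{-x}$. So (4.3) holds for all patterns at once with probability tending to one.

Fix a pattern. Conditions (4.3) involve only $f$ and $(z_i)_{i\in A}$. The expectation of $\Lambda$ over the other $z_i$ is $\exp(\langle u+v,f'\rangle-a|f'|^2/2)$.

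Let $h=\delta H/D$. We bound the indicator of $\{|f'|^2\le2D\}$ by $\exp(\delta H-h|f'|^2/2)$. The prior integral over this set of the preceding expectation is then at most

$$e^{\delta H}(1+a)^{-D/2}\exp\Big(\frac{|u+v|^2}{2(1+a+h)}\Big). \tag{4.4}$$

We have $\rho^2\sum_kn_k^2\le a\gamma q+\delta^2\gamma^2$. Hence (4.3) implies

$$|u+v|^2\le Da(1+\gamma q)+2\delta^2\gamma^2D+2a(\sqrt{Dx}+x)+4\gamma\sqrt{aDx}.$$

From (4.1) we get $\gamma^2D/(1+h)\le cH/\delta$ and $\min(1,\gamma)^2D\le cH$. So the last three terms, divided by $1+a+h$, are at most $c\delta H$. For the first term,

$$\frac{a(1+\gamma q)}{1+a}-\log(1+a)\le\psi(\gamma q)\le q\psi(\gamma).$$

Here we used that the left side is largest at $a=\gamma q$, and that $\psi$ is convex with $\psi(0)=0$. Thus (4.4) is at most $\exp\{H(qR+c\delta)\}$.

(iv) *Fourth step: conclusion.* We multiply by $p^{-|A|}\le e^{-qH}$, apply Markov's inequality and take a union bound over the patterns. With probability tending to one, every pattern contributes at most

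$$\exp\{H(q(R-1)+c\delta)\}$$

to the prior integral of $\Lambda1_{\{|f'|^2\le2D\}}$. The marginal law of $f'$ is standard Gaussian, so $\mathbb P(|f'|^2>2D)\to0$.

Fix $\alpha>0$, take $\delta$ small and compare with (4.2). If $R=1-\varepsilon$, the patterns with $q\ge\alpha$ have vanishing posterior mass. If $R=1+\varepsilon$, the same is true of those with $q\le1-\alpha$. Since $q\le\operatorname{ov}(\theta',0)\le\max(q,\delta^2)$, the proof is complete. $\square$

### 4.2. Proof of Proposition 2.2

We use the following result of Schramm and Wein [17, Theorem 2.2]. Let $y=X+Z$, where $Z$ is standard Gaussian and independent of $(\chi,X)$, and all moments are finite. Then

$$\|\Pi_K\chi\|_{L^2}^2\le\sum_{k=0}^K\frac1{k!}\sum_{a_1,\dots,a_k}|\kappa(\chi,X_{a_1},\dots,X_{a_k})|^2, \tag{4.5}$$

where $\kappa$ is the joint cumulant. The bound extends to complex $\chi$ by taking real and imaginary parts. By multilinearity, its right side is unchanged by a complex unitary change of the coordinates of $X$.

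A joint cumulant is a sum over the partitions of its arguments. A partition with $b$ blocks contributes $(-1)^{b-1}(b-1)!$ times the product of the moments of its blocks. For $m$ arguments, the absolute values of these coefficients add up to at most $m^m$. A cumulant vanishes if its arguments split into two independent nonempty families.

In parts (a) and (b), $\chi=e(\omega_0(\theta_1-\theta_2))$ with $\omega_0\ne0$, and $X=(\sqrt\rho\,S^{\theta_i}f)_{i\le d}$.

The next lemma removes the dependence between the entries of a sample covariance matrix, at the price of replacing $n$ by $n+2k$. It is an elementary case of the norm comparisons in [7].

**Lemma 4.1.** *Let $P$ be a homogeneous polynomial of degree $k$ in the entries of a symmetric matrix. Let $U_1,\dots,U_n$ be independent standard complex Gaussian vectors. Let $W$ be symmetric, with independent centred circular complex Gaussian entries on and above the diagonal, and $\mathbb E|W_{ab}|^2=1+1_{\{a=b\}}$. Then*

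$$\mathbb E\Big|P\Big(\sum_jU_jU_j^\top\Big)\Big|^2\le n(n+2)\cdots(n+2k-2)\,\mathbb E|P(W)|^2 .$$

**Proof.** Write $P(M)=\sum T_{a_1\dots a_{2k}}M_{a_1a_2}\cdots M_{a_{2k-1}a_{2k}}$. We choose $T$ invariant under the $2^kk!$ permutations that preserve the pairing $\{1,2\},\dots,\{2k-1,2k\}$. Wick's formula gives $\mathbb E|P(W)|^2=2^kk!\,|T|^2$.

By the same formula, the left side equals $\sum_\pi n^{\ell(\pi)}\langle T,T^\pi\rangle$. Here $\pi$ runs over the permutations of the $2k$ indices, and $\ell(\pi)$ is the number of cycles in the union of the pairing and its image under $\pi$. Each inner product has modulus at most $|T|^2$, and each image arises $2^kk!$ times. The sum of $n^\ell$ over all pairings is $n(n+2)\cdots(n+2k-2)$, since it is the Wick expansion of the $k$-th moment of a $\chi^2_n$ variable. $\square$

**Part (a).**

(i) *First step: integrating out the factor.* The $k$-th term of (4.5) equals $\mathbb E|\mathcal G_k(U)|^2$. Here $U$ is standard complex Gaussian and $\mathcal G_k$ is the part of degree $k$ of the power series

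$$\mathcal G(u)=\mathbb E[\chi e^{u^\top X}]\,/\,\mathbb E[e^{u^\top X}].$$

Write $u$ as $n$ daily vectors $u_1,\dots,u_n$ of dimension $dp$, and let $M=\sum_lu_lu_l^\top$. For $\alpha=(i,j,\omega)$ with $i<j$ and $\omega\neq0$, put

$$\chi_\alpha=e(\omega(\theta_i-\theta_j)),\qquad g_\alpha(M)=\frac1p\sum_{s,t}e(-\omega(s-t))M_{(i,s),(j,t)} .$$

Gaussian integration over $f$ shows that $\mathbb E[e^{u^\top X}\mid\theta]$ is $\exp(\rho\sum_\alpha\chi_\alpha g_\alpha(M))$ times a factor free of $\theta$. This factor cancels in $\mathcal G$. So the odd parts vanish, and

$$\mathcal G_{2k}(u)=\frac{\rho^k}{k!}\sum_{\alpha_1,\dots,\alpha_k}\kappa(\chi,\chi_{\alpha_1},\dots,\chi_{\alpha_k})\prod_lg_{\alpha_l}(M).$$

The variables $g_\alpha(W)$ are independent and standard complex Gaussian. Since $\mathbb E\chi=0$, Lemma 4.1 gives

$$\|\Pi_K\chi\|_{L^2}^2\le\sum_{1\le k\le K/2}\{\rho^2(n+K)\}^kN_k,\qquad N_k=\frac1{k!}\sum_{\alpha_1,\dots,\alpha_k}|\kappa(\chi,\chi_{\alpha_1},\dots,\chi_{\alpha_k})|^2 . \tag{4.6}$$

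(ii) *Second step: counting graphs.* As in [19], we obtain the sharp constant by charging combinatorial factors only to the excess of a graph.

View each $\alpha_l$ as an oriented edge carrying a nonzero frequency, and $\chi$ as an extra edge between $1$ and $2$. Call a set of edges a flow if the signed frequencies add up to zero modulo $p$ at each vertex. The product of the variables in a set has mean $1$ if the set is a flow, and mean $0$ otherwise.

If the cumulant is nonzero, the whole multigraph is therefore a connected flow. It has no bridge, since a bridge of a flow carries frequency zero. Let $v\le k+1\le K$ be its number of vertices, and let $r=k+1-v\in\{0,\dots,k-1\}$. We need three estimates.

- *The cumulant has modulus at most $K^{3r}$.* Two edges meeting at a vertex of degree two belong to the same block of every contributing partition. If $r=0$, the graph is a cycle and the cumulant is $1$. If $r\ge1$, suppressing the vertices of degree two leaves a graph with minimum degree three, hence with at most $\min(3r,K)$ edges. Only partitions of these edges contribute.

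- *There are at most $p^r$ choices of frequencies.* Choose a spanning tree that avoids the extra edge. The flow is determined by $\omega_0$ and by its values on the $r$ other edges outside the tree.

- *There are at most $K^{3r}d^{v-2}$ multigraphs.* A connected bridgeless graph is built from a cycle through the extra edge by adding $r$ ears, which may be closed. The lengths of the pieces can be chosen in at most $K^r$ ways, since their sum is fixed. The ends of the ears can be chosen in at most $K^{2r}$ ways, and the labels of the new vertices in at most $d^{v-2}$ ways.

Each multigraph has at most $k!$ orderings of its edges. Consequently,

$$N_k\le\sum_{r=0}^{k-1}d^{k-1-r}(K^9p)^r\le2d_K^{k-1}.$$

We insert this in (4.6) and sum over $\omega_0$. This gives $V_K\le(2p/d_K)\lambda/(1-\lambda)$, and $2p/d_K\le K^{-9}$.

**Part (b).**

(i) *First step: revealing the factor up to its phases.* Write $\hat f(\omega)=\phi_\omega a_\omega$, where $a$ has the law of $\hat f$. The $\phi_\omega$, $\omega\in\Omega$, are independent of $a$ and of each other, and uniform on the unit circle. We set $\phi_{-\omega}=\overline{\phi_\omega}$ and $\phi_0=1$.

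By the Cauchy–Schwarz inequality, $\|\Pi_K\chi\|_{L^2}^2$ is at most the expectation of the same quantity computed conditionally on $a$. We have $\mathbb P(|a_\omega|^2>10n\log p)\le2^np^{-5n}\le p^{-4}$ for $\omega\ne0$. The event that this inequality occurs for some $\omega\neq0$ thus contributes at most $p^{-2}$ to $V_K$. We fix $a$ outside this event.

In a suitable unitary basis, the nonconstant coordinates of $X$ are $\sqrt\rho\,|a_\omega|\,\xi_{i,\omega}$, where $\xi_{i,\omega}=\phi_\omega e(-\omega\theta_i)$ and $\omega\ne0$. The $k$-th term of (4.5) is then at most

$$(10\rho n\log p)^k(k+1)^{2k+2}N'_k,$$

where $N'_k$ counts the lists $(i_l,\omega_l)_{l\le k}$ for which $\kappa(\chi,\xi_{i_1,\omega_1},\dots,\xi_{i_k,\omega_k})\ne0$.

(ii) *Second step: the contributing lists.* Rotating $\phi_\omega$ shows that $\omega$ and $-\omega$ occur equally often. So $k$ is even, and the entries can be paired into $k/2$ edges $\{(i,\omega),(j,-\omega)\}$, with loops allowed.

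Shifting each $\theta_i$ shows that these edges, together with the extra edge, form a flow. In particular the graph has no bridge, and assets $1$ and $2$ both occur in the list.

Any other asset that occurs does so at least three times. Indeed, a single occurrence contradicts the flow condition. Two occurrences must be $\xi_{i,\omega}$ and its conjugate. A block containing exactly one of them has moment zero, and in a block containing both they cancel. The cumulant is then the same as if this pair were independent of the other arguments, so it vanishes. Hence the number $w$ of other assets is at most $k/3$.

Finally, by independence, the connected components can be ordered as follows. The first contains the extra edge, and each later one has an edge whose frequency is, up to sign, that of an edge in an earlier component.

(iii) *Third step: counting.* There are at most $k^{k/2}$ pairings. There are at most $(k+2)^k$ ways to decide which entries belong to asset $1$, to asset $2$, or to a common further asset. The further assets can be labelled in at most $d^w$ ways. The links between the components can be chosen in at most $k^k$ ways.

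After these choices, each component in turn has a prescribed frequency on an edge that is not a bridge. A component with $m$ edges and $v$ vertices then carries at most $p^{m-v}$ flows. The product over the components is $p^{k/2-1-w}$. Moreover,

$$d^wp^{k/2-1-w}\le p^{k/2-1}(\bar d/p)^{k/3}=p^{-1}(n\rho_2)^{-k}.$$

For $k\ge2$, the combinatorial factors, including $(k+1)^{2k+2}$, multiply to at most $(k+2)^{6k}$. The $k$-th term of (4.5) is therefore at most $\tau^k/p$. Summing over $k\ge2$ and over $\omega_0$ proves (b).

**Part (c).** The quantity $V_K$ can only increase if $\Pi_K$ is replaced by conditional expectation given $(y,f,\theta_2)$. Let $\varphi_k$ be the density of $y_1$ given $f$ and $\theta_1=k$. By Jensen's inequality,

$$1+V_K\le\mathbb E\frac{\varphi_{\theta_1}(y_1)}{p^{-1}\sum_k\varphi_k(y_1)}\le\frac1p\sum_k\mathbb E\frac{\varphi_{\theta_1}(y_1)}{\varphi_k(y_1)}=\frac1p\sum_k\mathbb Ee^{\rho|S^{\theta_1}f-S^kf|^2}\le\mathbb Ee^{4\rho|f|^2}.$$

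The last expectation is $(1-8\rho)^{-np/2}$. $\square$

### 4.3. Proof of Theorem 2.3

Since $V_K$ is nondecreasing in $K$, we take the largest permitted degree.

For (a), if $\rho_c=\rho_1$, then $\lambda\le4K^{10}p^{-2\varepsilon}\to0$. If $\rho_c=\rho_2$, then $\tau\to0$. If $\rho_c=\rho_3$, then $\rho np\to0$. In each case Proposition 2.2 applies.

For (b), condition (2.3) gives $n\ge p^{2\eta/3}$. So $K=o(n)$, and $d_K=d$ for large $p$. Hence eventually $\lambda\le1-\varepsilon/2$ and $V_K\le2K^{-9}/\varepsilon$. $\square$

### 4.4. Proof of Theorem 3.1

We condition on $\theta$ throughout.

For (a), $\langle y_i,S^ky_1\rangle$ is a Gaussian quadratic form with mean $\rho D1_{\{k=\theta_i-\theta_1\}}$ and variance at most $c(1+\rho)^2D$. We have $\rho\sqrt D/(1+\rho)\ge p^\eta/2$. By Gaussian hypercontractivity, all the deviations are smaller than $\rho D/2$ on an overwhelming event. This proves (a).

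For (b), we need a form of the transition of [1] that is valid for all polynomial aspect ratios. We derive it from a bidiagonal reduction, as used for spiked matrices in [4].

**Lemma 4.2.** *Let $Y=suv^*+Z$, where $u,v$ are fixed unit vectors and $Z$ is an $m\times n$ standard complex Gaussian matrix with $m,n\le p^C$. Suppose that $s^4\ge(1+\delta)mn$ and $s^4\ge p^\delta(m+n)$ for a fixed $\delta>0$. On an overwhelming event, a leading unit right singular vector $\hat v$ satisfies*

$$s^2|v^*\hat v|^2\ge c\min(m,s^2).$$

**Proof.** We may take $v$ to be the first basis vector $\mathbf e_1$. Householder reflections reduce $Y$ to an upper bidiagonal matrix $B$, and those acting on the right fix $\mathbf e_1$.

The entry $B_{11}$ is the norm of the first column of $Y$. The entries $B_{jj}$, $j\ge2$, and $B_{j,j+1}$ are norms of standard complex Gaussian vectors of dimensions $m-j+1$ and $n-j$. On an overwhelming event, each of these norms is within $\log p$ of the square root of its dimension, and $B_{11}^2=m+s^2(1+o(1))$.

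Let $B_0$ be $B$ with $B_{11}$ replaced by $\sqrt m$. Then

$$BB^*=B_0B_0^*+s^2(1+o(1))\,\mathbf e_1\mathbf e_1^*,\qquad\|B_0\|^2\le(\sqrt m+\sqrt n)^2+o(s^2). \tag{4.7}$$

We claim that $\|B\|^2-\|B_0\|^2\ge cs^2$. If $s^4\ge16mn$, this follows from $(BB^*)_{11}=m+n+s^2+o(s^2)$.

Otherwise $\min(m,n)\ge p^\delta/16$. For fixed $N$, the upper $N\times N$ corner of $BB^*$ is then within $o(s^2)$ of the tridiagonal matrix with diagonal $(m+n+s^2,m+n,\dots,m+n)$ and off-diagonal entries $\sqrt{mn}$. Let $r=\sqrt{mn}/s^2\le(1+\delta)^{-1/2}$. For this matrix, the Rayleigh quotient of $(1,r,\dots,r^{N-1})$ is

$$(\sqrt m+\sqrt n)^2+s^2\{(1-r)^2+O(r^N)\}.$$

Taking $N$ large proves the claim.

By (4.7) and the claim, the leading left singular vector $\hat u$ of $B$ satisfies $|\hat u_1|^2\ge c$. Therefore

$$|\hat v_1|^2=\frac{B_{11}^2|\hat u_1|^2}{\|B\|^2}\ge c\,\frac{m+s^2}{m+n+s^2}.$$

It follows that $s^2|\hat v_1|^2\ge c\min(s^2,s^4/n)\ge c\min(s^2,m)$. $\square$

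We also use the following bounds from [20, Theorems 1.5 and 1.6]. Let $X_i$ be independent centred $p\times p$ matrices with $\|X_i\|\le L$. Let $\mathsf v$ bound the norms of $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$. Then

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2\mathsf v+2Lx/3}\Big). \tag{4.8}$$

The same bound holds with $L=0$ when the $X_i$ are fixed matrices multiplied by independent real standard Gaussian variables.

As $J$ is fixed, it suffices to analyse one run. The assumptions give

$$\beta^2p\le1,\qquad d\beta^2\ge d\beta^3\sqrt p\ge p^\eta,\qquad(\rho n)^2d\ge p^{2\eta}. \tag{4.9}$$

In particular $\sigma^4\ge p$. The size $m$ of the main sample satisfies $m\ge d/2$ and $\rho^2nm\ge1+\eta/2$ for large $p$.

(i) *First step: principal components.* Call $\omega\in\Omega$ regular if $|\hat f(\omega)|^2\ge np^{-\zeta}$. By the Chernoff bound, a frequency is irregular with probability at most $3p^{-\zeta}$. By independence, only $O(p^{1-\zeta})$ frequencies are irregular, with probability tending to one.

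Given $f$, we apply Lemma 4.2 at each regular frequency to the matrix with rows $\hat y_i(\omega)^*$, for which $s^2=\rho m|\hat f(\omega)|^2$. Let us check its assumptions. By (4.9), $s^4/m\ge cp^{2\eta-2\zeta}$.

- If $n<p^\eta$, this shows that $s^4/(mn)\to\infty$.
- If $n\ge p^\eta$, then $|\hat f(\omega)|^2=n(1+o(1))$ uniformly in $\omega$ on an overwhelming event, so that $s^4\ge(1+\eta/3)mn$.

In both cases $s^4/n\ge m\ge p$ for large $p$, and the lemma applies with $\delta=\eta/3$.

Set $x_\omega=\sqrt\rho\,v_\omega^*\hat f(\omega)$ and $x_{-\omega}=\overline{x_\omega}$. At all regular frequencies and for large $p$, we obtain

$$|x_\omega|^2\ge c\min(1,\rho np^{-\zeta})\ge2\sigma^{-2}.$$

(ii) *Second step: normalisation.* Condition on $f$ and on the main sample. For the other assets,

$$w_i(\omega)=e(-\omega\theta_i)(x_\omega+N_{i,\omega}),$$

where the $N_{i,\omega}$, $\omega\in\Omega$, are independent and standard complex Gaussian. On an overwhelming event, Bernstein's inequality and (4.9) give

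$$\big|q_\omega-|x_\omega|^2\big|\le c(1+|x_\omega|)\frac{\log p}{\sqrt d}\le p^{-\zeta}\max(|x_\omega|^2,\sigma^{-2}).$$

Thus $G$ contains the regular frequencies and their negatives, and its complement has $O(p^{1-\zeta})$ elements. We now also condition on the first auxiliary group. For the remaining assets,

$$\tilde w_i(\omega)=e(-\omega\theta_i)(\xi_\omega+\sigma_\omega N_{i,\omega}). \tag{4.10}$$

On $G$ we have $|\xi_\omega|=1+O(p^{-\zeta})$ and $\sigma_\omega\le\sigma$. Outside $G$ both vanish. Let $\phi_\omega=\xi_\omega/|\xi_\omega|$ on $G$, and $\phi_\omega=1$ elsewhere.

(iii) *Third step: third moments.* Each $B_l(a,b)$ has mean $\xi_a\xi_b\xi_{-a-b}$. Indeed, if two of the three frequencies are opposite, the third is zero and the product vanishes. Set $\nu=p^\zeta\sigma^3/\sqrt d$. By (4.9), $\nu^2\le p^{1/2-2\zeta}$.

**Lemma 4.3.** *Let $Q$ be a fixed matrix with entries of modulus at most one, and let $u$ be a fixed unit vector. Let $E$ be the entrywise product of $Q$ and $B_l-\mathbb EB_l$. On an overwhelming event, $\|E\|\le\nu\sqrt p$ and $\max_a|(Eu)_a|\le\nu$.*

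**Proof.** Let $\mathsf b(a,b)=\tilde w(a)\tilde w(b)\tilde w(-a-b)$ be the contribution of one asset. It is symmetric, and its row $a=0$ vanishes. For $a\neq0$, consider the positive semidefinite matrix

$$\Gamma_a(b,b')=\mathbb E\big[\mathsf b(a,b)\overline{\mathsf b(a,b')}\big].$$

All its entries are $O(\sigma^6)$. If $a,b,a+b,b',a+b'$ are distinct up to sign, independence shows that the entry is $O(\sigma^2)$.

For only $O(1)$ values of $b$ do two of $a,b,a+b$ agree up to sign. The corresponding diagonal block of $\Gamma_a$ has norm $O(\sigma^6)$. In the complementary block, each row has only $O(1)$ entries with a coincidence, so its absolute sum is $O(\sigma^6+p\sigma^2)=O(\sigma^6)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\|\Gamma_a\|\le c\sigma^6$.

For the entrywise product $X$ of $Q$ and $\mathsf b$, it follows that

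$$\|\mathbb EX^*X\|+\|\mathbb EXX^*\|\le cp\sigma^6,\qquad\mathbb E|(Xu)_a|^2\le c\sigma^6 .$$

Replace $X$ by zero if one of the $|N_\omega|$ exceeds $\log p$. On an overwhelming event this affects no asset, and it changes the mean by less than any power of $1/p$. After this truncation, $\|X\|\le cp\sigma^3\log^3p$ and $|(Xu)_a|\le c\sqrt p\,\sigma^3\log^3p$.

The group has at least $cd$ assets, and $d\ge p$. Inequality (4.8) and its scalar version give the result. $\square$

Taking for $u$ the basis vectors shows that all the entries of $B_l$ have modulus at most $2+\nu$. We apply Lemma 4.3 to $B_1$ conditionally on $B_2$, and then to $B_2$ with $B_1$ replaced by its mean. We do the same for $B_3$ and $B_4$, which are independent of $u_k$. Since $\nu(4+\nu)=O(p^{1/2-\zeta})$, we obtain, simultaneously for all $k$,

$$\|M_k-\mathbb EM_k\|=O(p^{1-\zeta}),\qquad\max_a|((M'_k-\mathbb EM_k)u_k)_a|=O(p^{1/2-\zeta}). \tag{4.11}$$

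Put $l_k(a)=\phi_a\overline{\phi_{a-k}}$ and $r_k(b)=\phi_b\overline{\phi_{b+k}}$. If $a,a-k,b,b+k,a+b$ all belong to $G$, then

$$\mathbb EM_k(a,b)=l_k(a)r_k(b)+O(p^{-\zeta}).$$

Otherwise this entry is zero. Bounding the operator norm of the discrepancy by its Frobenius norm and using (4.11), we get $\|M_k-l_kr_k^\top\|=O(p^{1-\zeta/2})$.

The rank-one matrix $l_kr_k^\top$ has norm $p$. Hence, for some $\alpha_k$ of modulus one,

$$|u_k-\alpha_kp^{-1/2}\overline{r_k}|=O(p^{-\zeta/2}).$$

If $a,a-k\in G$, row $a$ of $\mathbb EM_k$ is within distance $O(p^{1/2-\zeta/2})$ of $l_k(a)r_k^\top$. Otherwise row $a$ of $M'_k$ vanishes. Together with (4.11), this yields, uniformly in $a$ and $k$,

$$h_k(a)=\big(\alpha_k\phi_a\overline{\phi_{a-k}}+O(p^{-\zeta/2})\big)1_{\{a,\,a-k\in G\}}. \tag{4.12}$$

(iv) *Fourth step: removing the unknown $\alpha_k$.* Let $\Phi=\operatorname{diag}(\phi_a)$, and let $P$ be the coordinate projection on $G$. Let $\mathsf C$ be the circulant matrix with entries $p^{-1/2}g_{a-b}\alpha_{a-b}$.

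By (4.12), $T-P\Phi\mathsf C\Phi^*P=\sum_kg_kE_k$. Each $E_k$ is a weighted cyclic shift of norm $O(p^{-1/2-\zeta/2})$, independent of $g$. The Gaussian case of (4.8) gives, with probability tending to one,

$$\|T-P\Phi\mathsf C\Phi^*P\|\le p^{-\zeta/3}.$$

The eigenvectors of $\mathsf C$ are $\mathbf c_j=p^{-1/2}(e(-ja))_a$. Whatever the $\alpha_k$, its eigenvalues are independent and standard complex Gaussian. Its squared singular values $s_1^2\ge s_2^2\ge\cdots$ are thus the order statistics of $p$ standard exponential variables, and $s_1^2-s_2^2$ is itself standard exponential. With probability tending to one,

$$1\le s_1^2\le2\log p,\qquad s_1^2-s_2^2\ge1/\log p .$$

Let $\mathbf c_{j_0}$ correspond to $s_1$. Since $|(I-P)\Phi\mathbf c_{j_0}|=O(p^{-\zeta/2})$, we have $\|T\|\ge s_1-O(p^{-\zeta/3})$. Also $T=TP$, so that $Pt=t$. Hence $|\mathsf C\Phi^*t|\ge s_1-O(p^{-\zeta/3})$. On the other hand,

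$$|\mathsf C\Phi^*t|^2\le s_1^2-(s_1^2-s_2^2)\big(1-|\mathbf c_{j_0}^*\Phi^*t|^2\big).$$

It follows that $|t-\alpha\Phi\mathbf c_{j_0}|\to0$ for some $\alpha$ of modulus one.

(v) *Fifth step: the lags.* The noises of asset $1$ and of the target group are independent of $t$. By (4.10), uniformly in $i$ and $j$,

$$\sum_a\overline{t(a)}\,e(ja)\,\tilde w_i(a)=\bar\alpha\sqrt p\,1_{\{j=\theta_i-j_0\}}+o(\sqrt p)+N'_{i,j},$$

where $N'_{i,j}$ is conditionally centred Gaussian with variance at most $2\sigma^2$.

The assumption $\rho\ge p^\eta\rho_3$ gives $\beta p\ge p^\eta$, so that $\sigma^2\le p^{1-8\zeta}$. On an overwhelming event, $\max_{i,j}|N'_{i,j}|\le\sigma\log p=o(\sqrt p)$. Thus $\hat\theta_i=\theta_i-j_0$ for all these assets, and $j_0$ cancels in $\hat\theta_i-\hat\theta_1$. $\square$

### 4.5. Proof of Corollary 3.2

For (a), if $d\le p^{1+\varepsilon}$, then $\rho\ge p^{\varepsilon/2}(np)^{-1/2}$ and Theorem 3.1(a) applies. Otherwise Theorem 3.1(b) applies with parameter $\varepsilon/2$.

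For (b), we have $\rho\ge\rho_1$, and (2.3) gives

$$\rho_1/\rho_2=(n^3p/d)^{1/6}\ge p^{\eta/6},\qquad\rho_1/\rho_3=(np^2/d)^{1/2}\ge p^{\eta/2}.$$

Theorem 3.1(b) applies with parameter $\min(\varepsilon/2,\eta/6)$. $\square$
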